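# Hyper Markov Laws for Chain Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A hyper Markov law is a prior distribution under which the parameters of a graphical model obey the same conditional independences as its variables. Dawid and Lauritzen constructed such laws for chordal undirected graphs. When Andersson, Madigan, and Perlman introduced their alternative Markov property (AMP) for chain graphs, they speculated that it would suit Bayesian analysis better than the Lauritzen-Wermuth-Frydenberg (LWF) property. In this paper we determine, for Gaussian models under each interpretation, which chain graphs admit a hyper Markov law with a density. Under the LWF property they are exactly the graphs that are Markov equivalent to an acyclic digraph. In particular, no nonchordal undirected graph admits one. Under the AMP they are exactly the graphs whose chain components are chordal, however the arrows are placed.

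## 1 INTRODUCTION

Bayesian analysis of a graphical model is simplest when the prior respects the graph. Let $\theta_A$ denote the marginal distribution of the variables in $A$. Dawid and Lauritzen (1993) showed that a chordal undirected graph (UDG) carries many priors for which

$$\theta_{A\cup S}\perp\!\!\!\perp\theta_{B\cup S}\mid\theta_S\quad\text{whenever } S \text{ separates } A \text{ and } B. \tag{1}$$

These *hyper Markov laws* can be specified and updated one clique at a time. Larger families were found by Letac and Massam (2007), and related priors for acyclic digraphs (ADGs) by Ben-David *et al* (2011). For a nonchordal UDG, Roverato (2002) studied a conjugate prior with the independence properties that correspond to *complete* separators. Those properties impose nothing on a graph such as the four-cycle, and to our knowledge it has not been decided which graphs admit (1) in full.

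Andersson, Madigan, and Perlman (1996) ended their paper on the AMP with the speculation mentioned above, and noted the difficulty of formulating hyper Markov laws for nondecomposable models. Gaussian AMP models have since been fitted by maximum likelihood (Drton and Eichler (2006)) and by Bayesian Monte Carlo methods (Lu *et al* (2019)). We ask whether the two interpretations differ in the existence of hyper Markov laws.

$$\begin{array}{ccc}1&\longrightarrow&3\\ \big|&&\big|\\ 2&\longrightarrow&4\end{array}$$

Figure 1: A chain graph with a hyper Markov density under the AMP, but none under the LWF property.

The graph in Figure 1, which is also their motivating example, shows that they do. Let $X$ be normal with covariance matrix $\Sigma$. The AMP requires $1\perp\!\!\!\perp4\mid2$ and $2\perp\!\!\!\perp3\mid1$, so that

$$X_3=b_{31}X_1+\epsilon_3,\qquad X_4=b_{42}X_2+\epsilon_4,$$

where $(\epsilon_3,\epsilon_4)$ is independent of $(X_1,X_2)$ and has covariance matrix $\Lambda$. Any prior that makes $\Sigma_{\{1,2\}}$ independent of $(b_{31},b_{42},\Lambda)$ satisfies (1) for both statements.

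The LWF property requires $1\perp\!\!\!\perp4\mid2,3$ and $2\perp\!\!\!\perp3\mid1,4$, that is, $K_{14}=K_{23}=0$ for $K=\Sigma^{-1}$. The quantity

$$f=K_{24}K_{34}/K_{44}$$

is determined by the conditional distribution of $X_4$ given $(X_2,X_3)$, hence by $\Sigma_{\{2,3,4\}}$. It also equals $-(\Sigma_{\{1,2,3\}}^{-1})_{23}$. Under (1) it is therefore conditionally independent of itself given $\Sigma_{\{2,3\}}$, and so must be a function of $\Sigma_{\{2,3\}}$. But that matrix reveals only the sum $f+K_{12}K_{13}/K_{11}$. No prior with a density can satisfy (1).

This argument does not extend to an arbitrary incomplete separator. Further vertices of $S$ may identify $f$, as extra indicators do in factor analysis. Our main task is to choose a separator for which this cannot happen, and we do so by means of a minimum cut and Menger's theorem.

Section 2 fixes terminology. Theorem 3.1 treats the LWF property, and Corollary 3.1 gives a converse to the existence theorem of Dawid and Lauritzen. Theorem 4.1 reduces the AMP hyper Markov property to block-recursive conditions, and Theorem 4.2 decides when these can be met. All proofs are in the Appendix.

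## 2 GRAPH-THEORETIC TERMINOLOGY

Unions of vertex sets are often written by juxtaposition. A UDG is *chordal* if every cycle of length at least four has a chord. The cliques of a chordal graph have a *perfect ordering* $C_1,\dots,C_r$. This means that, with $H_j=C_1\cup\dots\cup C_j$, the set $S_j=C_j\cap H_{j-1}$ lies in an earlier clique and separates $C_j\setminus S_j$ from $H_{j-1}\setminus S_j$ (cf. Lauritzen (1996)).

A UDG is *$k$-connected* if it has more than $k$ vertices and cannot be disconnected by deleting fewer than $k$. Each vertex then has at least $k$ neighbors. By Menger's theorem, any two sets of at least $k$ vertices are joined by $k$ disjoint paths.

Let $G$ be a chain graph with vertex set $V$. Order its chain components so that all arrows point forward, and let $D_\tau$ be the union of the components preceding $\tau$. The *closure graph* $\Gamma_\tau$ is the UDG on $\tau\cup\mathrm{pa}(\tau)$ obtained from $G_\tau$ by adding the arrows into $\tau$ as lines and making $\mathrm{pa}(\tau)$ complete.

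For disjoint $A,B,S\subseteq V$, the two separation criteria are as follows.

* $S$ *LWF-separates* $A$ and $B$ if it separates them in the moral graph of the smallest anterior set containing $ABS$. This graph is the union of the $\Gamma_\tau$ for the components $\tau$ in that set.
* Let $U$ consist of $ABS$ and its ancestors along directed paths. In a component that meets $U$, the *family* of $v$ is $\{v\}\cup\mathrm{pa}(v)$ if $v\in U$, and $\{v\}$ otherwise. The augmented graph $G[U]^{\mathrm a}$ is obtained by making complete each family, and the union of the families of the two ends of each line. Then $S$ *AMP-separates* $A$ and $B$ if it separates them in $G[U]^{\mathrm a}$.

Three consequences will be used.

(S1) Every separation in $\Gamma_\tau$ is an LWF-separation, since earlier closure graphs meet $\Gamma_\tau$ only in the complete set $\mathrm{pa}(\tau)$.

(S2) If $S$ separates $A$ and $B$ in $G_\tau$, then $SD_\tau$ AMP-separates them, since augmentation adds no edge within $\tau$.

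(S3) For $\sigma\subseteq\tau$, the set $\mathrm{pa}(\sigma)$ AMP-separates $\sigma$ from $D_\tau\setminus\mathrm{pa}(\sigma)$, since it contains every vertex of $D_\tau$ that is joined to $\tau$ in the augmented graph.

## 3 HYPER MARKOV LAWS UNDER THE LWF PROPERTY

We identify a centered nonsingular normal distribution with its covariance matrix $\Sigma$, and write $\Sigma_A$ for a principal submatrix. For a UDG $\Gamma$, let $\mathbf P(\Gamma)$ be the set of $\Sigma$ whose inverse vanishes at all nonadjacent pairs. The two Gaussian models of a chain graph consist of the distributions with

$$X_\tau\mid X_{D_\tau}\sim\mathcal N(\beta_\tau X_{\mathrm{pa}(\tau)},\Lambda_\tau),\qquad\Lambda_\tau\in\mathbf P(G_\tau),$$

subject to one further restriction. In $\mathbf P_{\rm AMP}(G)$, the $(v,w)$ entry of $\beta_\tau$ vanishes unless $w\to v$. In $\mathbf P_{\rm LWF}(G)$, the same is required of $\gamma_\tau=\Lambda_\tau^{-1}\beta_\tau$ (cf. Andersson *et al* (1996)).

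The free entries of $\Lambda_\tau^{-1}$ and of $\beta_\tau$ or $\gamma_\tau$ range over an open convex set, so each model has a well-defined class of Lebesgue *null sets*. A *law* is a probability measure on the model. It is *regular* if it has a density, and *singular* if it is concentrated on a null set.

**Definition 3.1.** (Hyper independence.) Given a law $\mathcal L$, write $A\perp_{\mathcal L}B\mid S$ if $X_A\perp\!\!\!\perp X_B\mid X_S$ for $\mathcal L$-almost every $\Sigma$, and

$$\Sigma_{AS}\perp\!\!\!\perp\Sigma_{BS}\mid\Sigma_S\quad[\mathcal L].$$

**Definition 3.2.** (The LWF hyper Markov property.) A law $\mathcal L$ on $\mathbf P_{\rm LWF}(G)$ is *LWF hyper Markov* if $A\perp_{\mathcal L}B\mid S$ whenever $S$ LWF-separates $A$ and $B$.

For a chordal UDG this is the global form of the weak hyper Markov property of Dawid and Lauritzen. A point mass satisfies it for every graph, so the question of interest is whether a regular law can.

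The obstruction is the following proposition. Let $W$ be a complete, possibly empty, set of vertices of a UDG $\Gamma$. For a positive definite $W\times W$ matrix $\Xi$, put

$$\mathbf P(\Gamma;\Xi)=\{\Sigma\in\mathbf P(\Gamma):\Sigma_W=\Xi\}.$$

This set is parametrized by the free entries of the rows of $\Sigma^{-1}$ outside $W$, and null sets refer to these parameters.

**Proposition 3.1.** If $\Gamma$ is not chordal, there are disjoint sets $A,B,S$, with $S$ separating $A$ and $B$, and a rational function $f$ on $\mathbf P(\Gamma)$ such that:

(i) $f$ is a function of $\Sigma_{AS}$, and also a function of $\Sigma_{BS}$;

(ii) for every $\Xi$ and every Borel function $\phi$, the set where $f=\phi(\Sigma_S)$ is null in $\mathbf P(\Gamma;\Xi)$.

It matters that (ii) holds for every fixed $\Xi$. In a chain graph the covariance matrix of the parents of a component is constrained by the earlier components, and cannot be varied freely.

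**Theorem 3.1.** (i) If some closure graph $\Gamma_\tau$ is not chordal, every LWF hyper Markov law is singular.

(ii) If every $\Gamma_\tau$ is chordal, there is an LWF hyper Markov law with an everywhere positive density.

Andersson *et al* (1997) proved that all closure graphs of $G$ are chordal iff $G$ is LWF Markov equivalent to an ADG. Thus every LWF model with a regular hyper Markov law is already an ADG model.

**Corollary 3.1.** The Gaussian model of a UDG has a nonsingular hyper Markov law iff the graph is chordal.

**Remark 3.1.** Corollary 3.1 is false for binary variables. Consider the complete bipartite graph $K_{6,6}$, whose binary model has 48 parameters. The distribution of either side is a restricted Boltzmann machine. With $n$ visible and $m$ hidden units, this family has dimension $\min\{2^n-1,\ nm+n+m\}$ (Montúfar and Morton (2017)), which here is 48. On a small neighborhood of a generic parameter value, the margin of either side therefore determines the whole distribution. Every separator contains one side, so any law with a density supported in that neighborhood satisfies (1).

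## 4 HYPER MARKOV LAWS UNDER THE AMP

**Definition 4.1.** (The AMP hyper Markov property.) A law $\mathcal L$ on $\mathbf P_{\rm AMP}(G)$ is *AMP hyper Markov* if $A\perp_{\mathcal L}B\mid S$ whenever $S$ AMP-separates $A$ and $B$.

**Definition 4.2.** (The block-recursive hyper Markov property.) A law $\mathcal L$ on $\mathbf P_{\rm AMP}(G)$ is *block-recursive hyper Markov* if, for every component $\tau$:

(a) $\sigma\perp_{\mathcal L}D_\tau\setminus\mathrm{pa}(\sigma)\mid\mathrm{pa}(\sigma)$ for all $\sigma\subseteq\tau$;

(b) $A\perp_{\mathcal L}B\mid SD_\tau$ whenever $S$ separates $A$ and $B$ in $G_\tau$.

**Theorem 4.1.** A law is AMP hyper Markov iff it is block-recursive hyper Markov.

This is the analogue for laws of Theorem 4.1 of Andersson *et al* (1996), which is proved in Andersson *et al* (2001). It rests on the fact that hyper independence obeys the usual rules of conditional independence, an idea due to Dawid and Lauritzen (1993); see also Dawid (2001).

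For $I\subseteq\tau$, let $\vartheta_I$ consist of the rows of $\beta_\tau$ indexed by $I$ and the submatrix $(\Lambda_\tau)_I$. If $G_\tau$ is chordal, $\Lambda_\tau$ is determined by its clique blocks, and these can be any positive definite matrices that agree where they overlap (cf. Lauritzen (1996)). The distinct free entries of the $\vartheta_C$, for cliques $C$, then serve as coordinates.

**Theorem 4.2.** (i) If some $G_\tau$ is not chordal, every AMP hyper Markov law is singular.

(ii) Suppose that every $G_\tau$ is chordal. A regular law under which the $\vartheta_\tau$ are mutually independent is AMP hyper Markov iff its density in these coordinates has the form

$$\prod_\tau\ \prod_{C\text{ a clique of }G_\tau}\phi_C(\vartheta_C). \tag{2}$$

Such laws exist with everywhere positive densities. Under random sampling the posterior again has the form (2), and $\phi_C$ is updated using only the observations on $C\cup\mathrm{pa}(C)$.

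**Remark 4.1.** For an explicit example, give the $\Lambda_\tau$ independent hyper inverse Wishart laws, and independently give the free regression coefficients independent normal laws. Priors of this kind are already used in seemingly unrelated regressions (cf. Wang (2010)). Theorem 4.2 shows that they, and their posteriors, satisfy (1) for every separation of the chain graph. This includes separations whose conditioning set is neither complete nor ancestral.

## 5 CONCLUDING REMARKS

For Gaussian models, Theorems 3.1 and 4.2 confirm the speculation of Andersson *et al* (1996) in a precise sense. Every LWF model with a regular hyper Markov law is an ADG model, hence also an AMP model. The AMP supplies further models, the one in Figure 1 among them. An ADG equivalent to it would need both immoralities $1\to3\leftarrow4$ and $3\to4\leftarrow2$, which is impossible.

The reason lies in the parametrizations. An AMP restriction on a regression coefficient concerns a single row of $\beta_\tau$, so it never couples the two sides of a separator. An LWF restriction on $\Lambda_\tau^{-1}\beta_\tau$ can couple them, just as a missing chord does.

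The laws (2) are hyper Markov in the weak sense. We do not claim the stronger property that the marginal posterior of a clique parameter depends only on local data. We also leave open the classification for categorical variables, which by Remark 3.1 has a different answer.

## APPENDIX: PROOFS

We call a property *generic* if it holds off a null set. If an analytic map on a connected open set is a submersion at one point, it is generically a submersion, and inverse images of null sets are null.

### A.1 Proof of Proposition 3.1

**Step 1: Reduction to a graph without complete separators.** Split $\Gamma$ along a complete separator, possibly empty, and keep a part that contains a chordless cycle of length at least four. Repeat this as long as possible. The result is a nonchordal induced subgraph $\Gamma_\Pi$ with no complete separator.

At each split, separations in the retained part are separations in the whole, and marginalization alters $\Sigma^{-1}$ only on the complete separator. Hence $\Sigma\mapsto\Sigma_\Pi$ maps $\mathbf P(\Gamma;\Xi)$ into $\mathbf P(\Gamma_\Pi;\Xi_{W\cap\Pi})$.

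This map is onto. Given $\Sigma_\Pi$, join it to $\Xi$ by conditional independence given $W\cap\Pi$, and make all remaining variables independent. By Sard's theorem the map is somewhere a submersion, so inverse images of null sets are null. We may therefore assume that $\Gamma$ has no complete separator.

**Step 2: Minimum cuts.** Let $\tau$ be the complement of $W$. Put

$$K=\Sigma^{-1},\qquad\Omega=K_{\tau\tau},\qquad\Lambda=\Omega^{-1},\qquad\gamma=-K_{\tau W}.$$

The parameters are the free entries of $\Omega$ and $\gamma$.

A *cut* is a partition $(A,B,S)$ of the vertices in which $A$ and $B$ are nonempty and no edge joins them. Since $W$ is complete, we may name the sides so that $A\subseteq\tau$. Let $k$ be the least value of $|S\cap\tau|$ over all cuts, and call a cut *minimum* if it attains $k$. No $S$ is complete, so $k\ge1$.

The graph $\Gamma_\tau$ induced on $\tau$ is $k$-connected. Indeed $|\tau|>k$, and adding $W$ to a set that disconnects $\Gamma_\tau$ gives a cut.

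Each $w\in W$ has at least $k$ neighbors in $\tau$. For if its set $N$ of such neighbors is not all of $\tau$, then

$$\bigl(\tau\setminus N,\ \{w\},\ N\cup(W\setminus\{w\})\bigr) \tag{3}$$

is a cut.

For any cut, put $F^A=K_{SA}K_{AA}^{-1}K_{AS}$, and define $F^B$ likewise. We shall take $f=F^A_{st}$ for suitable nonadjacent $s,t\in S$. This is determined by the conditional distribution of $X_A$ given $X_S$. Since $K_{st}=0$, it also equals $-(\Sigma_{BS}^{-1})_{st}$. Thus (i) holds.

**Step 3: The margin on a minimum cut is unconstrained.** Fix a minimum cut. Put $P=S\cap\tau$, and let $\mu=(\Lambda\gamma)_{PW}$ be the matrix of regression coefficients of $X_P$ on $X_W$.

If $J\subseteq\tau$ and $|J|\ge k$, then $\Lambda_{PJ}$ generically has rank $k$. To see this, take $k$ disjoint paths from $P$ to $J$, and let the off-diagonal entries of $\Omega$ be nonzero exactly on these paths. Then $\Lambda_{PJ}$ contains a nonsingular diagonal $k\times k$ submatrix, up to the order of its columns. (This link between ranks and disjoint paths is standard; cf. Sullivant *et al* (2010).) Consequently, for generic $\Omega$:

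(R1) each column of $\mu$ is a surjective linear function of the free entries in the corresponding column of $\gamma$;

(R2) the map $\Omega\mapsto\Lambda_P$ is a submersion.

For (R2), take $p\in P$ and $d\Omega=e_py^\top+ye_p^\top$, with $y$ supported on the neighbors of $p$ in $\tau$. Then

$$d\Lambda_P=-(\Lambda_{Pp}z^\top+z\Lambda_{pP}),\qquad z=\Lambda_{P\tau}y,$$

and $z$ can be any vector in $\mathbf R^P$. The vectors $\Lambda_{Pp}$, $p\in P$, form a basis, so these directions span all symmetric matrices.

Use subscripts 1 and 2 for the blocks $W\cap S$ and $W\cap B$. Put $L=\Xi_{21}\Xi_{11}^{-1}$ and $\Xi_{2\cdot1}=\Xi_{22}-L\Xi_{12}$. For fixed $\Xi$, the matrix $\Sigma_S$ is a function of $g=(\Psi,\Delta)$, where

$$\Psi=\Lambda_P+\mu_2\Xi_{2\cdot1}\mu_2^\top,\qquad\Delta=\mu_1+\mu_2L.$$

The map $g$ is a submersion wherever (R1) and (R2) hold. The graph of a Borel function is null. It therefore suffices to choose the cut and the pair $s,t$, independently of $\Xi$, so that for every $\Xi$ the map $(g,f)$ is somewhere a submersion.

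**Step 4: Some minimum cut has $W\cap B\ne\emptyset$.** Replace $A$ by one of its connected components and $S$ by the boundary of that component, moving all other vertices to $B$. The cut is still minimum. Choose nonadjacent $s,t\in S$.

A path joins $s$ to $t$ through $A$, so $f$ is not identically zero. Moreover $f$ depends only on $(\Omega,\gamma_1)$, and is homogeneous of degree one in these parameters. Fix $(\Omega,\gamma_1)$ so that $f\ne0$ and (R1), (R2) hold.

Suppose that $(g,f)$ fails to be a submersion for every $\gamma_2$. For each $\gamma_2$ there are then a symmetric matrix $Q$ and a matrix $R$ with

$$df=\langle Q,d\Psi\rangle+\langle R,d\Delta\rangle. \tag{4}$$

By (R1), any variation of $(\Omega,\gamma_1)$ can be accompanied by a variation of $\gamma_2$ that gives $d\mu_2=0$. Hence

$$df=\langle Q,d\Lambda_P\rangle+\langle R,d\mu_1\rangle \tag{5}$$

for all variations of $(\Omega,\gamma_1)$. By (R1) and (R2), equation (5) determines $Q$ and $R$, which therefore do not depend on $\gamma_2$.

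Now vary only $\gamma_2$ in (4). This gives

$$2Q\mu_2\Xi_{2\cdot1}+RL^\top=0.$$

By (R1) this holds for every matrix $\mu_2$, so $Q=0$.

Finally, apply (5) to the variation that multiplies $(\Omega,\gamma_1)$ by a scalar. Along it $d\mu_1=0$ and $df=f$. Thus $f=0$, a contradiction.

**Step 5: Every minimum cut has $W\subseteq S$.** This includes the case $W=\emptyset$. Take any minimum cut. Every vertex of $S$ has neighbors in both $A$ and $B$. Otherwise it could be moved out of $S$, which would either lower $k$ or produce the case of Step 4.

Since $S$ is not complete and $W$ is, there is an $s\in S$ for which

$$T=\{t\in P\setminus\{s\}:t\text{ is not adjacent to }s\}$$

is nonempty. Let $N$ be the set of neighbors of $s$ in $\tau$. If $s\in P$, then $|N|\ge k$. If $s\in W$, then $|N|\ge k+1$, because the cut (3) is not minimum. In both cases $|N|>|P\setminus\{s\}|$. The nonempty sets $N_A=N\cap A$ and $N_B=N\cap B$ therefore satisfy

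$$|N_A|+|N_B|>|T|. \tag{6}$$

Let $E_A$ consist of the rows of $\Omega_{AA}^{-1}\Omega_{AT}$ indexed by $N_A$, and define $E_B$ likewise. We claim that, generically,

$$\operatorname{rank}E_A=r:=\min\{|N_A|,|T|\}.$$

As in Step 3, it suffices to find $r$ disjoint paths from $N_A$ to $T$, each lying in $A$ except for its last vertex. If there are none, Menger's theorem gives a set $Z\subseteq A\cup T$ with $|Z|<r$ that meets every such path. Then $Z\cup(P\setminus T)$ has fewer than $k$ vertices, and it separates the nonempty set $N_A\setminus Z$ from $B$ in $\Gamma_\tau$. This contradicts $k$-connectedness. The same claim holds for $E_B$.

Fix a generic parameter value. By (6), the two ranks sum to more than $|T|$. There are therefore vectors $y_A,y_B$ with

$$y_A^\top E_A=-y_B^\top E_B\ne0.$$

Vary the entries $K_{sv}=K_{vs}$, for $v\in N_A\cup N_B$, in the direction $(y_A,y_B)$. This affects only row and column $s$ of $F^A$ and $F^B$. It changes $F^A_{sT}$, but leaves $F^A_{sT}+F^B_{sT}$ stationary.

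The rows indexed by $P$ of

$$\Sigma_S^{-1}=K_{SS}-F^A-F^B$$

are $(\Lambda_P^{-1},-\Lambda_P^{-1}\mu)$. For $p\in P\setminus T$, the entry $K_{sp}$ is a free parameter, and we vary it so as to cancel the change in $(\Sigma_S^{-1})_{sp}$.

* If $s\in W$, both $\Lambda_P$ and $\mu$ are now stationary.
* If $s\in P$, then $\Lambda_P$ is stationary, and by (R1) we can vary $\gamma$ to make $\mu$ stationary too. This does not affect $F^A_{sT}$, which in this case depends only on $\Omega$.

We have found a direction with $dg=0$ and $dF^A_{st}\ne0$ for some $t\in T$. Hence $(g,F^A_{st})$ is a submersion at this point. Nothing in this step depends on $\Xi$. $\square$

### A.2 Proof of Theorem 4.1

Hyper independence is symmetric. We first check that it satisfies

$$A\perp_{\mathcal L}BC\mid S\iff A\perp_{\mathcal L}B\mid CS\ \text{ and }\ A\perp_{\mathcal L}C\mid S. \tag{7}$$

The corresponding equivalence for the variables is standard, so assume that its two sides hold almost surely. Then $\Sigma_{ACS}$ is a function of $\Sigma_{AS}$ and $\Sigma_{CS}$. The right side of (7) becomes

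$$\Sigma_{AS}\perp\!\!\!\perp\Sigma_{BCS}\mid\Sigma_{CS}\quad\text{and}\quad\Sigma_{AS}\perp\!\!\!\perp\Sigma_{CS}\mid\Sigma_S.$$

Each of $\Sigma_S,\Sigma_{CS},\Sigma_{BCS}$ is a function of the next, so this is equivalent to the left side.

Conditions (a) and (b) are necessary by (S3) and (S2). Conversely, assume them, and let $S$ AMP-separate $A$ and $B$. Partition the vertices of $G[U]^{\mathrm a}$ outside $S$ into sets $A^*\supseteq A$ and $B^*\supseteq B$ with no edge between them.

We add the components in order. Given $\tau$, write $D=D_\tau$, and let $A_0,B_0,S_0$ be the intersections of $A^*,B^*,S$ with $U\cap D$. The induction hypothesis is

$$A_0\perp_{\mathcal L}B_0\mid S_0.$$

There is nothing to prove unless $\tau$ meets $U$. In that case, let $I$ and $J$ be the sets of vertices of $\tau$ whose families meet $A^*$ and $B^*$, respectively. Let $M$ be the rest of $\tau$, so that $M\subseteq S$ and $\mathrm{pa}(M)\subseteq S_0$. By the definition of the augmented graph, $I$ and $J$ are disjoint and no line joins them.

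Put $I'=I\cap U$ and $J'=J\cap U$. Then $\mathrm{pa}(I')\subseteq A_0S_0$ and $\mathrm{pa}(J')\subseteq B_0S_0$. Conditions (a) and (b), with (7), give

$$M\perp_{\mathcal L}A_0B_0\mid S_0,\qquad J'M\perp_{\mathcal L}A_0\mid B_0S_0,$$

$$I'M\perp_{\mathcal L}D\setminus(A_0S_0)\mid A_0S_0,\qquad I'\perp_{\mathcal L}J'\mid MD.$$

By (7), the first statement and the induction hypothesis give $A_0\perp_{\mathcal L}B_0\mid S_0M$. With the second, this gives

$$A_0\perp_{\mathcal L}J'B_0\mid S_0M.$$

The third and fourth give

$$I'\perp_{\mathcal L}J'B_0\mid A_0S_0M.$$

Hence $I'A_0\perp_{\mathcal L}J'B_0\mid S_0M$. Moving $S\cap(I'\cup J')$ into the conditioning set completes the induction step. After the last component we obtain $A\perp_{\mathcal L}B\mid S$. $\square$

### A.3 Proof of Theorem 4.2

For $I\subseteq\tau$ and $D=D_\tau$, the matrix $\Sigma_{ID}$ is in one-to-one correspondence with $(\Sigma_D,\vartheta_I)$.

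(i) Apply Proposition 3.1 to $G_\tau$ with $W=\emptyset$, and evaluate $f$ at $\Lambda_\tau$. Then $f$ is a function of $\Sigma_{ASD}$, and also of $\Sigma_{BSD}$. By (S2), under a hyper Markov law $f$ is conditionally independent of itself given $\Sigma_{SD}$. Thus $f=\phi(\Sigma_{SD})$ almost surely, for some Borel function $\phi$.

When all parameters other than $\Lambda_\tau$ are fixed, $\Sigma_{SD}$ is a function of $(\Lambda_\tau)_S$. By Proposition 3.1(ii) and Fubini's theorem, the event $f=\phi(\Sigma_{SD})$ is null.

(ii) Independence of the $\vartheta_\tau$ makes $\vartheta_\tau$ independent of $\Sigma_D$. Since $\Sigma_{\sigma\cup\mathrm{pa}(\sigma)}$ is a function of $\vartheta_\sigma$ and $\Sigma_{\mathrm{pa}(\sigma)}$, condition (a) follows. Condition (b) reduces to $\vartheta_{AS}\perp\!\!\!\perp\vartheta_{BS}\mid\vartheta_S$.

Take a perfect ordering of the cliques of $G_\tau$. Then $\vartheta_{H_j}$ is in one-to-one correspondence with $(\vartheta_{C_1},\dots,\vartheta_{C_j})$. The density of $\vartheta_\tau$ factors over cliques iff

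$$\vartheta_{C_j}\perp\!\!\!\perp\vartheta_{H_{j-1}}\mid\vartheta_{S_j},\qquad j=2,\dots,r. \tag{8}$$

One direction is the chain rule. For the other, integrate out the new coordinates of $C_r,C_{r-1},\dots$ in turn. Each integration leaves a function of $\vartheta_{S_j}$, which is absorbed by an earlier clique.

Statement (8) is a case of (b). To see that it implies all of (b), we follow the argument of Dawid and Lauritzen for chordal UDGs. We may enlarge $A$ and $B$ so that $A,B,S$ partition $\tau$. Let $A_j,B_j,S^j$ be their intersections with $H_j$. We prove by induction that

$$A_j\perp_{\mathcal L}B_j\mid S^jD.$$

Each clique misses $A$ or misses $B$, so the case $j=1$ is trivial. Suppose that $C_j$ misses $B$. By (8) and (7),

$$C_j\setminus S_j\perp_{\mathcal L}B_{j-1}\mid A_{j-1}S^{j-1}D.$$

This and the induction hypothesis give the claim, by (7). Theorem 4.1 now yields the stated equivalence.

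The laws of Remark 4.1 have everywhere positive densities of the form (2). Finally, the likelihood of one observation is

$$\prod_\tau\prod_j\frac{p(x_{C_j}\mid x_{\mathrm{pa}(C_j)})}{p(x_{S_j}\mid x_{\mathrm{pa}(S_j)})}.$$

Its $j$th factor involves only $\vartheta_{C_j}$ and the observations on $C_j\cup\mathrm{pa}(C_j)$. $\square$

### A.4 Proof of Theorem 3.1 and Corollary 3.1

(i) Apply Proposition 3.1 to the closure graph $\Gamma_\tau$, with $W=\mathrm{pa}(\tau)$. By (S1), a hyper Markov law gives probability one to an event of the form $f=\phi(\Sigma_S)$.

Fix the parameters of all components other than $\tau$. This fixes $\Xi=\Sigma_W$, and the remaining parameters $(\Lambda_\tau^{-1},\gamma_\tau)$ are exactly those of $\mathbf P(\Gamma_\tau;\Xi)$. The event is null by Proposition 3.1(ii) and Fubini's theorem.

(ii) By the result of Andersson *et al* (1997) quoted in Section 3, $G$ is LWF Markov equivalent to an ADG. The two graphs have the same Gaussian model. They also have the same separations, because every graph has a distribution satisfying exactly its LWF-separations (Studený and Bouckaert (1998)). For an ADG the LWF and AMP notions coincide, and all components are single vertices. Theorem 4.2(ii) supplies the law.

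For a UDG the closure graphs are the connected components, which gives the corollary. $\square$
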